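\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\hth}{\hat\theta_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Efficiency for the Copula Sieve Estimator\\ under General Interval Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun and Ding fitted a two-parameter copula with semiparametric transformation margins to bivariate interval-censored data, using Bernstein polynomials with ordered coefficients. Their main theorem says that the estimators of the regression and dependence parameters are asymptotically normal and efficient. We give an elementary proof for their whole range $1/(2+q)<\nu<1/2$ of sieve exponents, with an explicit remainder, under regularity conditions that we list in full. The sieve is convex, and it contains a good approximation of the truth that can be moved a fixed distance either way along a least favorable direction. Comparing the estimator with the two resulting points yields the efficient score equation, whichever order constraints are active. All uniform stochastic bounds come from one union bound over a grid. A separate example shows that our smoothness condition on the visit times cannot be dropped.

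\medskip\noindent
\emph{Key words:} Bernstein polynomial; Copula; Interval-censored; Semiparametric efficiency; Sieve.
\end{abstract}

\section{Introduction}

Paired event times, such as the times at which a patient's two eyes reach a late stage of disease, are often checked only at clinic visits. Each time is then known to lie before the first visit, between two visits, or after the last. Sun and Ding (2019) analyzed such data by joining two semiparametric transformation models with a two-parameter copula and maximizing the likelihood over a Bernstein sieve. Their main theorem (Theorem 3.2 there) gives the asymptotic normality and efficiency of the finite-dimensional part of the estimator. Its closest predecessor is the theorem of Zhou, Hu and Sun (2017) for a frailty model with the same sieve.

There are two standard routes to results of this kind. Both start with consistency and a convergence rate, obtained from entropy bounds. The first then verifies a general theorem that asks for an approximate efficient score equation and for stochastic equicontinuity; see Huang (1996), Huang and Rossini (1997) and Ding and Nan (2011). The second compares the likelihood at the estimator with its value after a small shift along a Riesz representer; see Shen (1997).

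On either route one wants to move the estimator in a prescribed direction without leaving the parameter space. Monotonicity is an obstacle, because the estimator may lie on the boundary. Huang (1996) composes the direction with the estimated function, and Cheng and Wang (2011) choose a sieve in which the constraint disappears. Kuchibhotla, Patra and Sen (2017) treat a related boundary problem under convexity.

We move a deterministic approximation of the true parameter instead of the estimator. If $\theta_n\pm\varepsilon v_n$ both belong to the convex sieve, the first-order condition at the maximizer $\hth$ gives
\[
\varepsilon\,\bigl|\Pn\dot l_{\hth}[v_n]\bigr|\le \Pn\dot l_{\hth}[\hth-\theta_n],
\]
where $\Pn\dot l_\theta[w]$ is the average score in direction $w$. The right side is quadratic in the estimation error. Since $\varepsilon$ can be kept fixed, this is the required score equation. Logarithmic losses are harmless here, so one union bound controls both the estimation error and the random remainders. The proof uses no bracketing integrals, chaining, Donsker classes or general M-estimation theorem.

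Several ingredients are borrowed. The displayed inequality is the familiar way of bounding Lagrange multipliers by means of a Slater point. Square roots of likelihood ratios are a standard tool for sieve rates (Wong and Shen, 1995; van de Geer, 2000). Our approximation is an iterated Boolean sum of Bernstein operators (Micchelli, 1973; Felbecker, 1979; Gonska and Zhou, 1994), and its order goes back to Lorentz (1963). Obtaining the least favorable direction by a Hilbert space argument, and its smoothness from that of the visit-time density, follows Zeng, Mao and Lin (2016).

One qualification is needed. Sun and Ding place their regularity conditions and proofs in an online supplement, which we were unable to consult. The model, estimator, range of $\nu$ and conclusion below are theirs. The conditions in Appendix A are of the usual kind for this problem, but we cannot certify that they follow from those in the supplement. No result of that paper is used.

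Section 2 sets out the model, Section 3 states the results, and Section 4 discusses their scope. Appendices A--C contain the conditions and the complete proof. Appendix D, which the proof does not use, contains the example about visit times.

\section{Notation and Likelihood}

\subsection{Copula model with transformation margins}

Given covariates $Z=(Z_1,Z_2)$, the event times $T_1,T_2$ have survival functions
\[
S_j(t\mid Z_j)=\exp[-G_j\{\exp(Z_j^T\beta_j)\Lambda_j(t)\}],\qquad j=1,2,
\]
with $G_j$ known. Their joint survival function is $C_{\alpha,\kappa}(S_1,S_2)$, where
\[
C_{\alpha,\kappa}(s_1,s_2)=\bigl[1+\{(s_1^{-1/\kappa}-1)^{1/\alpha}+(s_2^{-1/\kappa}-1)^{1/\alpha}\}^{\alpha}\bigr]^{-\kappa}.
\]
Write $\beta=(\beta_1,\beta_2)$ and $b=(\beta,\alpha,\kappa)$, and let
\[
\mathcal B=\{b\in\mathbb R^p\times(0,1]\times(0,\infty):|\beta|+\alpha+\kappa\le M\}.
\]
The parameter $\theta=(b,\Lambda_1,\Lambda_2)$ ranges over the set $\Theta$ in which $b\in\mathcal B$ and each $\Lambda_j$ is continuous, nonnegative and nondecreasing on $[c,u]\subset(0,\infty)$. The true value is $\theta_0=(b_0,\Lambda_{10},\Lambda_{20})$.

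\subsection{Joint likelihood under general interval censoring}

A subject has visit times $U=(U_1,\dots,U_K)\in[c,u]^K$. Margin $j$ is inspected at the visits indexed by a nonempty set $A_j\subset\{1,\dots,K\}$. The pattern $\omega=(K,A_1,A_2)$ may be random. This covers current status, case 2 and mixed data, with shared or separate visits. Put $X=(\omega,U,Z)$.

The visits cut the quadrant into finitely many cells. We observe the cell $Y=(L_1,R_1]\times(L_2,R_2]$ that contains $(T_1,T_2)$. With $S_j(0)=1$, $S_j(\infty)=0$ and covariates suppressed, its conditional probability is
\begin{align*}
\pi_\theta(Y\mid X)={}&C_{\alpha,\kappa}\{S_1(L_1),S_2(L_2)\}-C_{\alpha,\kappa}\{S_1(L_1),S_2(R_2)\}\\
&-C_{\alpha,\kappa}\{S_1(R_1),S_2(L_2)\}+C_{\alpha,\kappa}\{S_1(R_1),S_2(R_2)\}.
\end{align*}
The log-likelihood $l(\theta)=\log\pi_\theta(Y\mid X)$ depends on the data only through $D=(L_j,R_j,Z_j)_{j=1,2}$. We write $\pi_0=\pi_{\theta_0}$, $P$ for the true law and $\Pn$ for the empirical law of $n$ independent subjects.

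\section{Estimation and Inference}

\subsection{The Bernstein sieve}

Let $m=m_n$ and $x=(t-c)/(u-c)$. The sieve $\Theta_n$ consists of those $\theta\in\Theta$ for which
\[
\Lambda_j(t)=\sum_{k=0}^m\phi_{jk}\binom mk x^k(1-x)^{m-k},\qquad
0\le\phi_{j0}\le\dots\le\phi_{jm},\qquad\sum_k\phi_{jk}\le M_n.
\]
The estimator $\hth=(\hat b_n,\hat\Lambda_{1n},\hat\Lambda_{2n})$ maximizes $\Pn l(\theta)$ over $\Theta_n$. Throughout,
\begin{equation}\label{size}
m\to\infty,\qquad n^{-1/2}m\log n\to0,\qquad M_n/m\to\infty,\qquad\log M_n=O(\log n).
\end{equation}
The sum of the coefficients is $m+1$ times the average of $\Lambda_j$, so $M_n$ has to be at least of order $m$. Sun and Ding write $m=o(n^\nu)$. Read literally, this admits a constant degree, for which $\hat\Lambda_{jn}$ cannot converge to a nonpolynomial $\Lambda_{j0}$. We read it as fixing the exponent, $m=n^{\nu+o(1)}$.

\subsection{Asymptotic properties}

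For a direction $w=(w_b,g_1,g_2)$, let $w(D)$ be the vector made of $w_b$ and the values $g_j(L_j),g_j(R_j)$, omitting the endpoints $0$ and $\infty$. Set
\[
\|w\|^2=P|w(D)|^2,\qquad\|w\|_\infty=|w_b|+\|g_1\|_\infty+\|g_2\|_\infty,\qquad d(\theta,\theta')=\|\theta-\theta'\|.
\]
With $q\ge2$ the number of continuous derivatives of $\Lambda_{j0}$, put
\[
r_n=(m\log n/n)^{1/2},\qquad\delta_n=r_n+m^{-q/2}.
\]

\begin{theorem}[Preliminary rate]\label{rate}
Under \eqref{size} and Conditions C1--C4 of Appendix A, $\|\hth-\theta_0\|_\infty=o_p(1)$ and $d(\hth,\theta_0)=O_p(\delta_n)$.
\end{theorem}

Theorem \ref{rate} is only a step toward the main result. Unlike the rate stated by Sun and Ding, it carries a logarithm and is limited to the degrees in \eqref{size}.

\begin{theorem}[Asymptotic normality and efficiency]\label{main}
Assume \eqref{size} and Conditions C1--C5. Let $l^*$ be the efficient score for $b$, constructed in Appendix B.2. Then $I=Pl^{*\otimes2}$ is nonsingular and
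\begin{equation}\label{linear}
\hat b_n-b_0=I^{-1}\Pn l^*+O_p(\delta_n^2+\delta_n/m).
\end{equation}
If also $m^{q+2}/n\to\infty$, and in particular if $m=n^{\nu+o(1)}$ with $1/(2+q)<\nu<1/2$, then
\[
n^{1/2}(\hat b_n-b_0)=I^{-1}n^{1/2}\Pn l^*+o_p(1)\to_d N(0,I^{-1}),
\]
and $\hat b_n$ is semiparametrically efficient.
\end{theorem}

\section{Conclusion and Discussion}

The remainder in \eqref{linear} accounts for both ends of the range of $\nu$. The squared estimation error $m\log n/n$ is negligible when $\nu<1/2$. The product $m^{-q/2}m^{-1}$ of the approximation errors for $\Lambda_{j0}$ and for the least favorable direction is negligible when $\nu>1/(2+q)$.

We do not assume that the fitted coefficients are distinct, or that the fitted functions and cell probabilities obey bounds free of $n$. If the margins share $\beta_j$ or $\Lambda_j$, the proof applies with all directions restricted accordingly. For a shared $\Lambda_j$, the matrix $a(t)$ in Lemma \ref{lfd} becomes a scalar.

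Condition C5 is used only to show that the least favorable directions have two continuous derivatives. Theorem \ref{main} therefore holds under C1--C4 whenever they have this smoothness for some other reason. By Appendix D, it is false under C1--C4 alone.

\appendix
\section{Regularity Conditions}

We write $\lesssim$ for an inequality up to a constant free of $n$, and $\asymp$ when it holds in both directions.

\begin{description}
\item[C1.] $Z$ is bounded and $\omega$ takes finitely many values. Given $Z$, the pair $(\omega,U)$ is independent of $(T_1,T_2)$. There is $\tau_0>0$ such that $U_{k'}-U_k\ge\tau_0$ whenever $k<k'$ lie in the same $A_j$. Given $(\omega,Z)$, the vector $U$ has a uniformly bounded density $f(\cdot\mid\omega,Z)$. For intervals $J\subset[c,u]$, we have $E\sum_{k\in A_j}1(U_k\in J)\gtrsim|J|$.

\item[C2.] $b_0$ is interior to $\mathcal B$. Each $\Lambda_{j0}$ belongs to $C^q[c,u]$, with $q\ge2$, $\Lambda_{j0}(c)>0$ and $\Lambda_{j0}'>0$. Each $G_j$ is strictly increasing and of class $C^3$ on $[0,\infty)$, with $G_j(0)=0$ and $\exp(-G_j)$ Lipschitz.

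\item[C3.] If $b\in\mathcal B$ and nondecreasing functions $\Lambda_j:[c,u]\to[0,\infty]$ give the same cell probabilities as $\theta_0$ almost surely, then $b=b_0$.

\item[C4.] $P\{l(\theta_0)-l(\theta)\}\gtrsim d^2(\theta,\theta_0)$ for $\theta\in\Theta$ with $\|\theta-\theta_0\|_\infty$ sufficiently small.

\item[C5.] $f(\cdot\mid\omega,Z)$ is of class $C^2$ on $[c,u]^K$, with uniformly bounded derivatives.
\end{description}

The Box--Cox and logarithmic transformations satisfy C2. Conditions C3 and C4 are global and local identifiability. Zeng, Mao and Lin (2016) use conditions similar to C1, C2 and C5. The example in Appendix D satisfies all five when its functions $z_j$ are of class $C^2$.

\section{Preliminaries and Lemmas}

\subsection{Elementary properties of the likelihood}

We first close the parameter set. Write $C_{\alpha,\kappa}=(1+N)^{-\kappa}$, where $N=(x_1^{1/\alpha}+x_2^{1/\alpha})^\alpha$ and $x_j=s_j^{-1/\kappa}-1$. The derivative $\partial_\alpha\log N$ is the entropy of two weights proportional to $x_j^{1/\alpha}$, so it lies in $[0,\log2]$. Hence $|\partial_\alpha C|\le\kappa$, and integration from $\alpha=0$ gives $|C-\min(s_1,s_2)|\le\alpha\kappa$. Next differentiate the identity
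\[
C_{\alpha,\kappa}(s_1^\kappa,s_2^\kappa)=C_{\alpha,1}(s_1,s_2)^\kappa
\]
in $\kappa$. A copula is 1-Lipschitz in each argument and $|s\log s|\le1/e$, so $|\partial_\kappa C|\le2/\kappa$.

Set $C=\min(s_1,s_2)$ when $\alpha\kappa=0$. Then $C$ is H\"older of order $1/2$ in all its arguments on the closure of $\mathcal B$: to compare $\kappa<\kappa'$, use the derivative bound if $\kappa\ge(\kappa'-\kappa)^{1/2}$, and compare both with the minimum otherwise. From now on $b$ ranges over this closure in $\Theta_n$, which is thus compact and convex. By continuity a maximizer exists, and any maximizer over the original sieve remains one. Theorem \ref{rate} shows that the two problems have the same solutions with probability tending to one.

Near $b_0$ the copula is smooth and has a positive density on $(0,1)^2$. By C1, C2 and compactness, all cell probabilities are bounded away from zero on some ball $\mathcal N=\{\|\theta-\theta_0\|_\infty<\varepsilon_0\}$. On this ball $l(\theta)$ has three bounded derivatives with respect to the finite vector $\theta(D)$. Denote directional derivatives by $\dot l_\theta[w]$ and $\ddot l_\theta[v,w]$, with subscript $0$ at $\theta_0$. Differentiating the finite sum $\sum_y\pi_\theta(y\mid X)=1$ gives
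\[
E(\dot l_0[w]\mid X)=0,\qquad-P\ddot l_0[v,w]=P(\dot l_0[v]\dot l_0[w])=:\ip vw.
\]
Taylor's formula therefore gives, for $\theta\in\mathcal N$,
\begin{align}
P\{l(\theta_0)-l(\theta)\}&=\tfrac12\ip{\theta-\theta_0}{\theta-\theta_0}+O(\|\theta-\theta_0\|_\infty\|\theta-\theta_0\|^2),\label{kl}\\
P\dot l_\theta[w]&=-\ip{\theta-\theta_0}{w}+O(\|w\|_\infty\|\theta-\theta_0\|^2).\label{mean}
\end{align}

\subsection{The least favorable directions}

Each visit of margin $j$ is an endpoint of $Y$ with conditional probability bounded away from zero. By C1, the norm $\|\cdot\|$ is thus equivalent to that of $\mathcal H=\mathbb R^{p+2}\times L_2[c,u]^2$. If $w$ has $C^1$ components, then $\theta_0+sw\in\Theta$ for small $|s|$, and C4 and \eqref{kl} give $\ip ww\gtrsim\|w\|^2$. The reverse bound holds because $|\dot l_0[w]|\lesssim|w(D)|$. By density,
\begin{equation}\label{coer}
\ip ww\asymp\|w\|^2,\qquad w\in\mathcal H.
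\end{equation}

So $\mathcal H$ is a Hilbert space under $\ip\cdot\cdot$. For each coordinate vector $e_i$ of $\mathbb R^{p+2}$, let $(0,h_i^*)$ be the projection of $(e_i,0)$ onto the closed subspace $\{w:w_b=0\}$. Put
\[
v^{(i)}=(e_i,-h_i^*),\qquad l_i^*=\dot l_0[v^{(i)}].
\]
Then $I=Pl^{*\otimes2}$ is the Gram matrix of linearly independent vectors, so it is nonsingular. Since $w-\sum_kw_{b,k}v^{(k)}$ lies in the subspace just mentioned,
\begin{equation}\label{riesz}
\ip w{v^{(i)}}=(Iw_b)_i,\qquad w\in\mathcal H.
\end{equation}
By \eqref{coer}, the closed span of the scores for $(\Lambda_1,\Lambda_2)$ is $\{\dot l_0[w]:w\in\mathcal H,\ w_b=0\}$. Scores for the law of $X$ are orthogonal to every $\dot l_0[w]$. Hence $l^*$ is the efficient score for $b$.

\begin{lemma}\label{lfd}
Under C1--C5, each $h_i^*$ has a version of class $C^2$.
\end{lemma}

\begin{proof}
With $g=(g_1,g_2)^T$, the score has the form
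\[
\dot l_0[w]=\sigma_0^Tw_b+\sum_{k=1}^K\sigma_k^Tg(U_k),\qquad\sigma_k=\sigma_k(Y,X).
\]
Let $V_{kk'}=E(\sigma_k\sigma_{k'}^T\mid X)$. Because $\Lambda_{j0}\in C^2$ and $G_j\in C^3$, these matrices have two bounded continuous derivatives in $U$ wherever the gaps in C1 exceed $\tau_0/2$. The density $f$ vanishes wherever a gap is below $\tau_0$. By C5, $fV_{kk'}$ is therefore of class $C^2$ on the whole cube. For every $g$,
\[
0=\ip{(0,g)}{v^{(i)}}=\int_c^u g(t)^T\Bigl\{\rho(t)-a(t)h_i^*(t)-\int_c^u\Gamma(t,s)h_i^*(s)\,ds\Bigr\}dt.
\]
Here $\rho$, $a$ and $\Gamma$ arise from $fV_{k0}e_i$, $fV_{kk}$ and $fV_{kk'}$, respectively, for distinct $k,k'\ge1$. In each case we integrate out the remaining visit times, sum over the indices and average over $(\omega,Z)$. All three functions are of class $C^2$.

Apply \eqref{coer} to $w=(0,|J|^{-1/2}\xi1_J)$, with $\xi\in\mathbb R^2$ and an interval $J$ shrinking to $t$. The contribution of $\Gamma$ is $O(|J|)$, so $\xi^Ta(t)\xi\gtrsim|\xi|^2$. Thus, almost everywhere,
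\[
h_i^*(t)=a(t)^{-1}\Bigl\{\rho(t)-\int_c^u\Gamma(t,s)h_i^*(s)\,ds\Bigr\},
\]
and the right side is of class $C^2$.
\end{proof}

\subsection{An approximation inside the sieve}

Rescale $[c,u]$ to $[0,1]$. The Bernstein operator is $\BB\psi(x)=E\psi(\xi)$, where $m\xi$ is binomial with parameters $m$ and $x$. The Bernstein coefficients of $\BB\psi$ are the values $\psi(k/m)$. We use three classical facts; see DeVore and Lorentz (1993).
\begin{enumerate}
\item[(i)] $\BB$ does not raise the degree of a polynomial. It is a contraction on $C[0,1]$ and on $C^1[0,1]$, and $\BB\psi\to\psi$ in $C^1$ for each $\psi\in C^1$.
\item[(ii)] (Jackson) A function in $C^q[0,1]$ is within $O(k^{-q})$, uniformly, of a polynomial of degree at most $k$.
\item[(iii)] (Markov, Bernstein) For algebraic and trigonometric polynomials of degree at most $k$, respectively, $\|\psi'\|_\infty\le2k^2\|\psi\|_\infty$ on $[0,1]$ and $\|T''\|_\infty\le k^2\|T\|_\infty$.
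\end{enumerate}

\begin{lemma}\label{approx}
Assume C2 and \eqref{size}. For large $n$ there are nonrandom $\theta_n\in\Theta_n$, with first component $b_0$, such that $\|\theta_n-\theta_0\|_\infty\lesssim m^{-q/2}$ and the following holds. If $v=(v_b,g_1,g_2)$ with $g_j\in C^2$, and $v_n=(v_b,\BB g_1,\BB g_2)$, then $\|v_n-v\|_\infty\lesssim1/m$ and, for some fixed $\varepsilon>0$,
\[
\theta_n\pm\varepsilon v_n\in\Theta_n\quad\text{for all large }n.
\]
\end{lemma}

\begin{proof}
For $s$ between $x$ and $\xi$, we have $|\xi-s|/\{s(1-s)\}\le|\xi-x|/\{x(1-x)\}$. Also $E\xi=x$ and $E(\xi-x)^2=x(1-x)/m$. Taylor's formula with integral remainder gives
\[
\|\BB\psi-\psi\|_\infty\le m^{-1}\sup_x x(1-x)|\psi''(x)|,
\]
which proves the bound on $v_n-v$.

Let $\psi$ be a polynomial of degree at most $k$, and put $T(\vartheta)=\psi(x)$ with $x=\cos^2(\vartheta/2)$. Then $x(1-x)\psi''=T''+(x-\frac12)\psi'$. By (i) and (iii), the operator $Q=\mathrm{Id}-\BB$ satisfies
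\[
\|Q\psi\|_\infty\le2\min(1,k^2/m)\|\psi\|_\infty.
\]
By (ii), $\Lambda_{j0}=\sum_{i\ge0}\psi_i$, where $\psi_i$ has degree at most $2^i$ and $\|\psi_i\|_\infty\lesssim2^{-iq}$. As $Q$ does not raise degrees,
\[
\|Q^q\Lambda_{j0}\|_\infty\lesssim\sum_{i\ge0}2^{-iq}\min(1,4^i/m)^q\lesssim m^{-q/2}.
\]
Put $\lambda_{jn}=\sum_{i=0}^{q-1}Q^i\Lambda_{j0}$ and $\theta_n=(b_0,\BB\lambda_{1n},\BB\lambda_{2n})$. Then $\BB\lambda_{jn}=\Lambda_{j0}-Q^q\Lambda_{j0}$, which gives the stated accuracy.

By (i), $\lambda_{jn}\to\Lambda_{j0}$ in $C^1$. So for small fixed $\varepsilon$ and large $n$, the functions $\lambda_{jn}\pm\varepsilon g_j$ are positive, increasing and uniformly bounded. Their values at the points $k/m$ are the coefficients of $\theta_n\pm\varepsilon v_n$, and they sum to $O(m)=o(M_n)$. Finally, $b_0\pm\varepsilon v_b\in\mathcal B$ for small $\varepsilon$.
\end{proof}

\subsection{A union bound}

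\begin{lemma}\label{union}
Assume \eqref{size}. For each $n$, let $F_\theta$ be functions of the data, indexed by a nonrandom subset of $\Theta_n$. Suppose that $|F_\theta|\le A$ and $|F_\theta-F_{\theta'}|\le n^A\|\theta-\theta'\|_\infty^{1/4}$ for a constant $A$. With probability tending to one, simultaneously for all these $\theta$,
\[
|(\Pn-P)F_\theta|\lesssim r_n\|F_\theta\|_{L_2(P)}+r_n^2.
\]
\end{lemma}

\begin{proof}
A point of $\Theta_n$ has $O(m)$ coordinates $(b,\phi)$, each bounded by a power of $n$. Divide the coordinate space into cubes whose side is a sufficiently large negative power of $n$, and choose one index from each cube that contains any. This gives at most $\exp(A'm\log n)$ functions, and every $F_\theta$ is uniformly within $1/n$ of one of them. Bernstein's inequality says that, for $|F|\le A$,
\[
\mathrm{pr}\bigl\{|(\Pn-P)F|>\|F\|_{L_2(P)}(2x/n)^{1/2}+Ax/n\bigr\}\le2e^{-x}.
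\]
Take $x=2A'm\log n$ and sum over the chosen functions. Passing to an arbitrary $F_\theta$ costs $O(1/n)=O(r_n^2)$.
\end{proof}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem \ref{rate}}

\emph{Step 1: the Hellinger distance.} Put $F_\theta=(\pi_\theta/\pi_0)^{1/2}-1$ and $H^2(\theta)=PF_\theta^2$. Since $P(1+F_\theta)^2=1$, we have $H^2(\theta)=-2PF_\theta$. Since $\log x\le2(x^{1/2}-1)$,
\[
2\Pn F_{\hth}\ge\Pn\{l(\hth)-l(\theta_0)\}\ge\Pn\{l(\theta_n)-l(\theta_0)\}.
\]
By \eqref{kl} and Lemma \ref{approx}, the last term has mean $O(m^{-q})$ and variance $O(m^{-q}/n)$, so it is $O_p(\delta_n^2)$.

Lemma \ref{union} applies to $F_\theta$ on all of $\Theta_n$. Indeed, $\pi_0$ is bounded below, $S_j$ is Lipschitz in $\theta$ with constant $O(M_n)$, and the copula and the square root are H\"older of order $1/2$. Hence
\[
H^2(\hth)\le O_p(r_n)H(\hth)+O_p(\delta_n^2),
\]
so $H(\hth)=O_p(\delta_n)$. In particular, $mH^2(\hth)=o_p(1)$ by \eqref{size}.

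\medskip\noindent
\emph{Step 2: uniform consistency.} It suffices to show that $\|\theta-\theta_0\|_\infty\to0$ for any nonrandom points $\theta\in\Theta_n$, taken along a subsequence of $n$, with $mH^2(\theta)\to0$.

By Helly's selection theorem, every subsequence has a further one along which $b$ converges and each $\Lambda_j$ converges pointwise in $[0,\infty]$. By bounded convergence, the limit has the true cell probabilities. It cannot have $\alpha\kappa=0$, because the copula $\min(s_1,s_2)$ gives some cell probability zero. Thus $b\to b_0$ by C3.

Suppose that $\Delta=\|\Lambda_j-\Lambda_{j0}\|_\infty$ stays above some $\eta>0$ along a subsequence. Differentiating the Bernstein expansion gives
\[
0\le\Lambda_j'\le\frac{m\phi_{jm}}{u-c}=\frac{m\Lambda_j(u)}{u-c}\lesssim m(1+\Delta).
\]
So $|\Lambda_j-\Lambda_{j0}|\ge\Delta/2\ge\eta/2$ on an interval $J$ with $|J|\gtrsim1/m$, where constants may now depend on $\eta$. Since $b\to b_0$ and $G_j$ is strictly increasing, $|S_j-S_{j0}|$ is eventually bounded below on $J$, uniformly in $Z$. Here $S_{j0}$ is the true margin. Each $S_j(U_k\mid Z_j)$ with $k\in A_j$ is a sum of cell probabilities, so C1 gives
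\[
H^2(\theta)\gtrsim E\sum_{k\in A_j}(S_j-S_{j0})^2(U_k\mid Z_j)\gtrsim1/m.
\]
This is a contradiction.

\medskip\noindent
\emph{Step 3: the distance $d$.} On $\mathcal N$, the function $F_\theta$ stays away from $-1$, so $-\log(1+F_\theta)\le-F_\theta+O(F_\theta^2)$. Hence $P\{l(\theta_0)-l(\theta)\}\lesssim H^2(\theta)$. Steps 1 and 2, together with C4, give $d(\hth,\theta_0)=O_p(\delta_n)$. \qed

\subsection{Proof of Theorem \ref{main}}

Fix $i$ and let $v=v^{(i)}$. By Lemma \ref{lfd}, we may take $v_n$ and $\varepsilon$ from Lemma \ref{approx}. With probability tending to one, $\hth\in\mathcal N$. The sieve is convex, so the derivative of $\Pn l$ at $\hth$ toward either of the points $\theta_n\pm\varepsilon v_n$ is nonpositive. Therefore
\begin{equation}\label{key}
\varepsilon\,\bigl|\Pn\dot l_{\hth}[v_n]\bigr|\le\Pn\dot l_{\hth}[\hth-\theta_n].
\end{equation}
The two families $\dot l_\theta[\theta-\theta_n]$ and $\dot l_\theta[v_n]-\dot l_0[v]$, indexed by $\Theta_n\cap\mathcal N$, are uniformly bounded and uniformly Lipschitz in $\theta$. Lemma \ref{union} applies to both.

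At $\theta=\hth$, the first function has $L_2(P)$ norm $O_p(\delta_n)$ by Theorem \ref{rate}, and mean $O_p(\delta_n^2)$ by \eqref{mean}. Its empirical mean is thus $O_p(\delta_n^2)$, and \eqref{key} gives
\[
\Pn\dot l_{\hth}[v_n]=O_p(\delta_n^2).
\]
The second function has $L_2(P)$ norm $O_p(\delta_n+1/m)$. By \eqref{mean} and \eqref{riesz}, its mean is
\[
-\ip{\hth-\theta_0}{v_n}+O_p(\delta_n^2)=-\{I(\hat b_n-b_0)\}_i+O_p(\delta_n^2+\delta_n/m).
\]
Lemma \ref{union} now gives
\[
\Pn\dot l_{\hth}[v_n]=\Pn l_i^*-\{I(\hat b_n-b_0)\}_i+O_p(\delta_n^2+\delta_n/m).
\]
Comparing the two expressions for $\Pn\dot l_{\hth}[v_n]$ proves \eqref{linear}.

Since $q\ge2$,
\[
n^{1/2}(\delta_n^2+\delta_n/m)\lesssim\frac{m\log n}{n^{1/2}}+\Bigl(\frac{\log n}{m}\Bigr)^{1/2}+\Bigl(\frac{n}{m^{q+2}}\Bigr)^{1/2},
\]
which tends to zero when $m^{q+2}/n\to\infty$. The central limit theorem gives the normal limit. An estimator that is asymptotically linear with influence function $I^{-1}l^*$ is regular and efficient (van der Vaart, 1998, Lemmas 25.23 and 25.25). Because $\hat b_n$ uses only $D$, it is also efficient when only $D$ is recorded. \qed

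\section{Condition C5 Cannot Be Dropped}

\begin{proposition}
Let $q\ge3$, $1/(q+2)<\nu<1/(q+1)$, $m=\lfloor n^\nu\rfloor$ and $M_n=n$. There is a model satisfying C1--C4 in which $n^{1/2}(\hat b_n-b_0)$ is not bounded in probability.
\end{proposition}

\begin{proof}
\emph{A family of models.} Take one visit $U$, uniform on $[1,2]$ and shared by both margins. Let $G_j(x)=x$, $\beta_0=0$ and $\Lambda_{10}=\Lambda_{20}=\Lambda_0$, subject to C2. Given $U$, let $Z_1,Z_2\in\{-1,1\}$ be independent with means $z_j(U)$, where the $z_j$ are measurable and $|z_j|\le1/2$. Then C1 holds.

Since $\mathrm{var}(Z_j\mid U)\ge3/4$, the margins identify $\beta_j$ and $\Lambda_j$. For the same reason, the $L_2(P)$ norm of the derivative of $S_j$ in direction $w$ controls $|w_{\beta_j}|+\|g_j\|_{L_2}$. The diagonal
\[
C_{\alpha,\kappa}(s,s)=s\{2^\alpha-(2^\alpha-1)s^{1/\kappa}\}^{-\kappa}
\]
is analytic on $(0,1)$, with slopes $2^{-\alpha\kappa}$ at $0$ and $2^\alpha$ at $1$. Its values on any interval therefore identify $(\alpha,\kappa)$, which gives C3. Differentiating the two slopes shows likewise that $\partial_\alpha C(s,s)$ and $\partial_\kappa C(s,s)$ are linearly independent on any interval. Up to a constant, $\ip ww$ dominates the squared $L_2(P)$ norms of the derivatives of $S_1$, $S_2$ and $C(S_1,S_2)$. This gives \eqref{coer}, and hence C4 by \eqref{kl}.

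In these models, for a continuous and uniformly positive definite matrix $a(t)$ that does not depend on $z=(z_1,z_2)$,
\[
\ip{(0,g)}{(0,\tilde g)}=\int g^Ta\tilde g\,dt,\qquad
\ip{(0,g)}{(e_j,0)}=\int z_j\Lambda_0\,(ag)_j\,dt\quad(j=1,2).
\]
Suppose that $\hat b_n-b_0=O_p(n^{-1/2})$ for every $z$ and $\Lambda_0$.

\medskip\noindent
\emph{This forces fast approximation.} Let $\bar\theta_n=(b_0,\bar\Lambda_{1n},\bar\Lambda_{2n})$ be the projection of $\theta_0$ onto $\Theta_n\cap\{b=b_0\}$ under $\ip\cdot\cdot$. It does not depend on $z$, and $\|\bar\theta_n-\theta_0\|\lesssim\delta_n\asymp m^{-q/2}$. Both $r_n/\delta_n$ and $m\delta_n$ are bounded by negative powers of $n$ for large $n$.

Put $w=\hth-\bar\theta_n$. Nikolskii's inequality, $\|\psi\|_\infty\lesssim m\|\psi\|_{L_2}$ for polynomials of degree at most $m$, shows that $\bar\theta_n$ is uniformly bounded and that $\|w\|_\infty=O_p(m\delta_n)$. The first-order condition $\Pn\dot l_{\hth}[w]\ge0$, with Lemma \ref{union} and \eqref{mean}, gives
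\[
\ip{\hth-\theta_0}w\le O_p(r_n\delta_n+m\delta_n^3).
\]
The projection inequality gives $\ip{\bar\theta_n-\theta_0}w\ge-O_p(\delta_nn^{-1/2})$. Subtracting, we obtain $\|w\|=O_p(m^{-q/2-\gamma})$ for some $\gamma>0$ that depends only on $q$ and $\nu$.

The score equation for $\beta_j$, again with Lemma \ref{union} and \eqref{mean}, gives $\ip{\hth-\theta_0}{(e_j,0)}=O_p(r_n+\delta_n^2)$. After decreasing $\gamma$ if necessary, the nonrandom quantity $\ip{\bar\theta_n-\theta_0}{(e_j,0)}$ is therefore $O(m^{-q/2-\gamma})$ for every $z$. The uniform boundedness principle on $L_\infty$ yields
\begin{equation}\label{fast}
\int|\bar\Lambda_{1n}-\Lambda_0|\,dt=O(m^{-q/2-\gamma}).
\end{equation}

\medskip\noindent
\emph{Such approximation is not always possible.} Define
\[
W_k(\psi)=\int_0^\pi\psi\{1+\cos^2(\vartheta/2)\}\sin\vartheta\,\sin k\vartheta\,d\vartheta,
\]
so that $|W_k(\psi)|\le2\int|\psi|\,dt$. On the line $\operatorname{Im}\vartheta=y$, we have $|\cos^2(\vartheta/2)|+|\sin^2(\vartheta/2)|=\cosh y$. The coefficients of $\bar\Lambda_{1n}$ are bounded, since the largest equals $\bar\Lambda_{1n}(2)$. Extend the even integrand to $[-\pi,\pi]$, write $\sin k\vartheta=\operatorname{Im}e^{ik\vartheta}$, and shift the contour to $y=k/(m+1)$. This gives
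\[
|W_k(\bar\Lambda_{1n})|\lesssim(\cosh y)^{m+1}e^{-ky}\le\exp\{-k^2/(2m+2)\}.
\]
Choosing $n$ with $m=\lfloor(k/\log k)^2\rfloor$ and using \eqref{fast}, we find $W_k(\Lambda_0)=O(k^{-q-\gamma})$.

The admissible $\Lambda_0$ form an open subset of $C^q[1,2]$. By uniform boundedness, $W_k$ has norm $O(k^{-q-\gamma})$ as a functional on that space. Now let $\chi\ge0$ be a nonzero smooth function with compact support in $(0,\pi)$. The functions $k^{-q}\chi(\vartheta)\sin k\vartheta$, viewed as functions of $t=1+\cos^2(\vartheta/2)$, are bounded in $C^q[1,2]$. Their images under $W_k$ are of exact order $k^{-q}$, a contradiction.
\end{proof}

\end{document}
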